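# Sim-to-Real Optimality Is Generically Learnable Whenever It Is Attainable

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sim-to-Real RL, Objective Mismatch, Bi-level RL, Sample Complexity, Global Convergence.

## Contributions

1. For a simulator whose dynamics and rewards are affine in $d$ parameters, we prove that attainable sim-to-real optimality can be learned from polynomially many real episodes, for almost every entropy-regularized task.
   *Context:* Existing polynomial bounds for such families need a member that predicts the real dynamics or values. We assume only that some member yields the optimal policy. On the exceptional tasks, exponentially many episodes can be necessary.

2. We prove that, for almost every such task, an optimal simulator in any $d$-parameter family is wrong in at most $d$ decision-relevant directions.
   *Context:* Wrong models were known to be optimal at times. This result bounds how wrong they can be.

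3. For linear reward parameters, we prove that bi-level gradient ascent generically reaches attainable sim-to-real optimality from every initialization.
   *Context:* Earlier analyses of bi-level RL guarantee stationarity.

## Abstract

Bi-level reinforcement learning (RL) tunes a simulator for the real-world return of the policy trained in it. Its premise is that some parameter value yields the optimal real-world policy, even if none predicts the real world correctly. We show that this premise alone is generically sufficient for learning. Consider any finite real-world MDP with an entropy-regularized objective, and any simulator family that is affine in $d$ parameters. For almost every reward function, if some member of the family induces the optimal policy, then an $\varepsilon$-optimal member can be found from $\mathrm{poly}(d,H)/\varepsilon^2$ real episodes, up to logarithms, where $H$ is the effective horizon. The bound does not depend on the numbers of states and actions, and it needs neither coverage nor an accurate simulator. On a null set of rewards the same premise can require $2^{\Omega(d)}$ episodes. We also give versions for approximate attainability and for unregularized objectives. For linear reward parameters, we prove global convergence of bi-level gradient ascent.

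## 1 Introduction

Simulators are usually fitted to predict, although their purpose in RL is to produce good decisions. The difference between these goals is known as objective mismatch (Lambert et al., 2020). A simulator with wrong predictions can still have the right optimal policy (Gros and Zanon, 2020; Anand et al., 2025). Anand et al. (2026) call this property *sim-to-real optimality*. They pursue it with a bi-level scheme, in which the inner level trains a policy in simulation and the outer level adjusts the simulator along the gradient of the real return.

The appeal of this scheme is that a simulator may have few parameters even when its optimal policy is very complicated. One would hope that the number of parameters also controls the amount of real data. Anand et al. analyze convergence to stationary points, and list local optimality and epistemic uncertainty among their limitations. This leaves a basic question open:

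> *If one of the simulators in a $d$-parameter family is sim-to-real optimal, can a near-optimal one be found with $\mathrm{poly}(d)$ real episodes?*

The hypothesis says only that a small policy class contains the optimal policy. Such hypotheses are known to be too weak for efficient exploration (Krishnamurthy et al., 2016; Du et al., 2020). In the worst case the answer here is also no (Proposition 1).

Our main result is that, for affine families, the answer is yes for almost every task (Theorem 2). A simulator family supplies a policy class for every reward function at once. It can be right for one special reward by coincidence, but being right for a generic reward forces its error to have rank at most $d$, modulo potential shaping (Theorem 1).

This structure does not make the real dynamics or value functions realizable, and it does not tell the learner the directions of the error. We therefore eliminate simulators by testing the *rank* of their observed errors, in place of the size of their prediction errors. The main technical step shows that such tests end the search in $\tilde O(d^3)$ deployments.

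Section 2 reviews related work and Section 3 fixes the setting. Section 4 describes optimal simulators for generic tasks. Section 5 contains the learning results, and Section 6 gives examples and the lower bound. Sections 7 and 8 discuss the results and conclude. Proofs are in the appendices.

## 2 Related Work

The closest works tune a model by differentiating through its optimal policy (Nikishin et al., 2022; Anand et al., 2026). Guarantees for bi-level RL, including recent finite-sample ones (Zeng et al., 2026), concern stationarity. Value-aware learning asks the model to reproduce Bellman backups (Farahmand, 2018; Grimm et al., 2020). Dann et al. (2026) bound the value gap of a learned simulator through the best prediction error in its class. Wagenmaker et al. (2024) transfer exploration policies between low-rank MDPs that are close in total variation. Our hypotheses concern only the induced policy.

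Polynomial sample complexity is known for linear mixture MDPs (Ayoub et al., 2020), linear MDPs (Jin et al., 2020), and classes of low Bellman or bilinear rank (Jiang et al., 2017; Du et al., 2021). These results assume a realizable model or optimal value function. Our setting contains the first two models as special cases and assumes neither kind of realizability. The optimistic elimination loop we use is that of Jiang et al. (2017), and our residual is related to path consistency (Nachum et al., 2017). The rank test and its analysis are, to our knowledge, new. The analysis uses barycentric spanners (Awerbuch and Kleinberg, 2008).

Potential shaping is due to Ng et al. (1999). Comparing the shaping spaces of two kernels is a familiar tool in inverse RL (Cao et al., 2021). Batra (2026) describes the kernels that share their optimal actions for all rewards, which corresponds to a simulator without parameters. Theorem 1 is a nonlinear relative of the rank bounds for locally linearly dependent operators (Brešar and Šemrl, 1999).

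## 3 Preliminaries

### Real-World RL and Potential Shaping

The real world has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, an initial law $\rho$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A *task* is a reward vector $r\in\mathbb R^{\mathcal S\times\mathcal A}$. Fix an entropy coefficient $\beta\ge0$ with $\beta\log|\mathcal A|\le1$. The return of a policy is

$$J(\pi)=H\langle\mu^\pi,\;r-\beta\log\pi\rangle,$$

where $\mu^\pi$ is its normalized discounted state-action occupancy. Write $J^\star=\max_\pi J(\pi)$. A real *episode* starts from $\rho$ and ends after each step with probability $1-\gamma$. Its last state-action pair has law $\mu^\pi$.

Define the injective linear map $(DV)(s,a)=V(s)-\gamma\sum_{s'}P(s'|s,a)V(s')$. Its range is the space of shaping rewards. Telescoping gives

$$\langle\mu^\pi,DV\rangle=\langle\rho,V\rangle/H\qquad\text{for every }\pi. \tag{1}$$

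Call $A\in\mathbb R^{\mathcal S\times\mathcal A}$ *normalized* if $\sum_ae^{A(s,a)/\beta}=1$ for all $s$. For $\beta=0$ the condition is $\max_aA(s,a)=0$. The Bellman equation says that $V^\star(r)$ is the unique $V$ for which $r-DV$ is normalized. The optimal advantage is $A^\star(r)=r-DV^\star(r)$. The optimal policy is $\pi^\star=e^{A^\star/\beta}$, or a greedy policy if $\beta=0$. We use the standard facts

$$A^\star(r+DU)=A^\star(r),\qquad V^\star\text{ is }H\text{-Lipschitz in }r,\qquad A^\star\text{ is }2H\text{-Lipschitz in }r. \tag{2}$$

### In-sim RL

A simulator $\theta\in\Theta\subset\mathbb R^d$ has kernel $P_\theta$ and reward $R_\theta=r+b_\theta$. It defines $D_\theta$, $V_\theta$, $A_\theta=r+b_\theta-D_\theta V_\theta$ and $\pi_\theta$ as above, and these objects also satisfy (2). Both levels use the same $\beta$, as in the bi-level PPO of Anand et al. (2026).

The learner knows the simulators and can solve them. It does not know $P$ or $\rho$, and it observes $r$ at the pairs it visits. When we vary the task, $P$, $P_\theta$ and $b_\theta$ stay fixed.

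**Notation:** $J$ and $\mu^\pi$ always refer to the real world. Unmarked norms are sup norms. A matrix is *$\eta$-close to rank $k$* if it is within $\eta$, entrywise, of a matrix of rank at most $k$. The notation $\tilde O$ hides logarithms of $d,B,H,1/\varepsilon,1/\delta$ and $k$, where $B$ is defined in Assumption 1.

## 4 Sim-to-Real Optimality for Generic Tasks

For $\beta>0$, a simulator is *sim-to-real optimal* for $r$ if $\pi_\theta=\pi^\star$, that is, if $A_\theta=A^\star$. For $\beta=0$ we use condition (2) of Anand et al. (2026), which requires the simulated and real sets of optimal actions to agree at every state. A task is *attainable* if some $\theta\in\Theta$ is sim-to-real optimal for it.

Uniqueness of the Bellman solution gives

$$A_\theta=A^\star\iff DV^\star+b_\theta\in\operatorname{ran}D_\theta. \tag{3}$$

This suggests measuring the error of a simulator by its *defect*

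$$k(\theta)=\dim(\operatorname{ran}D+\operatorname{ran}D_\theta)-|\mathcal S|.$$

The defect is the rank of $P-P_\theta$ modulo shaping rewards. It ignores the size of the error, and it can be zero when $P-P_\theta$ has large rank.

**Theorem 1 (Defect of an optimal simulator).** *Let $\beta>0$ and let $\theta\mapsto(P_\theta,b_\theta)$ be locally Lipschitz on $\Theta\subset\mathbb R^d$. For every task outside a Lebesgue-null set, every sim-to-real optimal $\theta$ satisfies $k(\theta)\le d$.*

The proof is in Appendix A. The bound is sharp. Given a kernel $\hat P$ of defect $k$, let the $k$ columns of $\Phi$ span a complement of $\operatorname{ran}\hat D$ in $\operatorname{ran}D+\operatorname{ran}\hat D$. By (3), the reward corrections $b_\theta=\Phi\theta$ with $\theta\in\mathbb R^k$ make every task attainable.

## 5 Bi-level RL

### 5.1 Sample Complexity of Sim-to-Real Optimality

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact, the map $\theta\mapsto(P_\theta,b_\theta)$ is affine, $\|b_\theta\|\le B$ with $B\ge1$, and $\|r\|\le1$.

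The assumption places no restriction on the real kernel. The outer level will work with the residual

$$x_\theta=r-A_\theta=D_\theta V_\theta-b_\theta.$$

By the definition of $\pi_\theta$ and by (1),

$$\langle\mu^{\pi_\theta},x_\theta\rangle=J(\pi_\theta)/H,\qquad \big|\langle\mu^\pi,x_\theta\rangle-J^\star/H\big|\le\|A_\theta-A^\star\|\quad\text{for all }\pi. \tag{4}$$

Thus, if $A_\theta=A^\star$, the mean of $x_\theta$ is the same under all policies and reveals $J^\star$. Algorithm 1 tests this property, together with a bound on the defect.

> **Algorithm 1: Bi-level RL with a rank test**
>
> Deploy any $\pi_{\theta_0}$ for $n$ episodes. Let $\hat\mu_0$ be the empirical law of the last state-action pairs.
>
> For $t=1,\dots,K$, with $c_i=\hat\mu_i-\hat\mu_0$:
>
> 1. Let $\Theta_t$ be the set of $\theta\in\Theta$ that pass two tests. Abort if it is empty.
>    - *Consistency:* $|\langle c_i,x_\theta\rangle|\le\eta$ for $1\le i<t$.
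>    - *Rank:* the matrix $[\langle c_i,D_\theta V_{\theta_j}\rangle]_{1\le i,j<t}$ is $\eta$-close to rank $k$.
> 2. Choose $\theta_t\in\arg\max_{\theta\in\Theta_t}\langle\hat\mu_0,x_\theta\rangle$.
> 3. Train $\pi_{\theta_t}$ in simulation, deploy it for $n$ episodes, and form $\hat\mu_t$.
> 4. If $\langle c_t,x_{\theta_t}\rangle\ge-\varepsilon/(2H)$, return $\theta_t$.

Given $\varepsilon,\delta\in(0,1)$ and an integer $k\ge0$, put $m=d+1$, $p=m(k+1)$, $\Gamma=10BH$, and

$$L=\Big\lceil p\log_2\Big(1+\frac{p\Gamma^2}{\eta^2}\Big)\Big\rceil,\qquad K=L\Big\lceil m\log_2\frac{2m\Gamma}{\eta}\Big\rceil,\qquad \zeta=\frac{\eta^2}{2^{10}m^2K^4\Gamma H}.$$

Here $\eta$ is the largest power of $1/2$ such that

$$18\,mH\sqrt L\,\eta\le\varepsilon. \tag{5}$$

Finally, $n=\lceil C\Gamma^2\eta^{-2}(m\log(m\Gamma H/\eta)+\log(K/\delta))\rceil$ for a large absolute constant $C$.

Two lemmas drive the analysis. The first bounds the number of deployments, with no hypothesis on the real world.

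**Lemma 1 (Termination).** *Under Assumption 1, whatever data it receives, Algorithm 1 returns or aborts within its $K$ rounds.*

The second ensures that a good simulator survives the tests. Say that $r$ *has witnesses* if, for all policies $\pi_0,\dots,\pi_K$ and all $\theta_1,\dots,\theta_K\in\Theta$, some $\theta^\circ\in\Theta$ satisfies

$$\|A_{\theta^\circ}-A^\star\|\le\eta/8,\qquad \big[\langle\mu^{\pi_i}-\mu^{\pi_0},D_{\theta^\circ}V_{\theta_j}\rangle\big]_{1\le i,j\le K}\ \text{ is }\tfrac\eta2\text{-close to rank }k. \tag{6}$$

**Lemma 2 (Witnesses).** *Under Assumption 1, $r$ has witnesses in each of the following cases.*

1. *Some $\theta^\star\in\Theta$ has $A_{\theta^\star}=A^\star$ and $k(\theta^\star)\le k$.*
2. *We have $k\ge2+m\log_2(6m\Gamma H/\zeta)$, and every $r'$ with $\|r'-r\|\le\eta/(64H)$ has some $\theta\in\Theta$ with $\|A_\theta(r')-A^\star(r')\|\le\zeta$.*

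The nearby tasks in case 2 appear only in the analysis. We can now state the main result.

**Theorem 2 (Attainable implies learnable).** *Let Assumption 1 hold, together with one of the following conditions.*

- **(a)** *$\beta>0$, the task $r$ lies outside the null set of Theorem 1, and $r$ is attainable.*
- **(b)** *$\beta=0$, and every task of norm at most $7H$ is attainable.*
- **(c)** *$\beta>0$, and for every task of norm at most $7H$ some in-sim policy has real value within $\xi$ of optimal at every state, where $\xi=|\mathcal A|^{-1}\min\{\beta/4,\ \zeta^2/(64H^2\beta)\}$.*

*Take $k=d$ in case (a). Otherwise take the least $k$ that satisfies the inequality in case 2 of Lemma 2. With probability at least $1-\delta$, Algorithm 1 returns $\theta$ with $J(\pi_\theta)\ge J^\star-\varepsilon$. It uses*

$$\tilde O(d^3)\ \text{deployments}\qquad\text{and}\qquad\tilde O\big(d^8B^2H^4/\varepsilon^2\big)\ \text{real episodes}.$$

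The proofs are in Appendix B. Since $\zeta\ge\varepsilon^2/\mathrm{poly}(d,B,H,\log(1/\varepsilon))$, case (c) asks only for inverse-polynomial accuracy in value.

### 5.2 Global Convergence of Bi-level Gradient Ascent

Algorithm 1 searches $\Theta$ globally. When only rewards are tuned, local search is enough. Let $F(\theta)=J(\pi_\theta)$ be the outer objective.

**Theorem 3 (Global convergence).** *Let $\beta>0$. Let $P_\theta=\hat P$ be any fixed kernel, and let $b_\theta=b_0+\Phi\theta$ with $\theta\in\mathbb R^d$. For every attainable task outside a null set, the following hold.*

1. *Every stationary point of $F$ satisfies $F(\theta)=J^\star$.*
2. *The gradient $\nabla F$ is Lipschitz on $\mathbb R^d$, with some constant $L_F$. For every $\theta_0$ and every $0<\alpha\le1/L_F$, the iterates $\theta_{t+1}=\theta_t+\alpha\nabla F(\theta_t)$ converge to a point where $F=J^\star$.*

The proof is in Appendix C. Part 2 does not follow from part 1 alone, because $F$ flattens at infinity and the iterates could escape towards a suboptimal deterministic policy.

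## 6 Illustrative Examples

**Attainable real worlds.** Let $\theta=(\vartheta,w)$, with affine dynamics $P_\vartheta$ and reward corrections $\Phi w$. Suppose that $D=D_{\vartheta^\star}U+\Phi W$ for some matrices $U$ and $W$. By (3), the simulator $(\vartheta^\star,-WV^\star)$ is optimal whenever it lies in $\Theta$.

- The case $U=I$, $W=0$ is a linear mixture MDP.
- The case $U=I$, with one simulator kernel whose rows are all equal and with a constant among the features, covers linear MDPs.
- The case $U\ne I$ includes real worlds whose values the simulator gets wrong.

For an instance of the last kind, let a context stay fixed for a fixed number of steps. The system then resets, and the context is redrawn from a Markov kernel that depends only on the old context. Replacing this kernel by any other changes values by a function of the context and the clock, so it changes no advantage. The defect is zero, while the error can have total variation one and arbitrarily large rank.

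**An exceptional task.** Take two actions, $H=4d$, $\Theta=[0,1]^d$ and $b_\theta=0$. The first $d$ actions spell a string $u\in\{0,1\}^d$ and lead to the state $(u,1)$. At all later states the two actions are identical. There are two absorbing states, *good* and *bad*. The reward is one at *good* and zero elsewhere.

In the simulator, the state $(u,l)$ advances with probability $\theta_l$ if $u_l=1$ and with probability $1-\theta_l$ otherwise. Advancing leads to $(u,l+1)$, or to *good* when $l=d$. Failing to advance leads to *bad*.

In the real world $P^w$, indexed by $w\in\{0,1\}^d$, the state $(u,l)$ always advances for $l<d$. The state $(u,d)$ leads to *good* if $u=w$ and to *bad* otherwise.

**Proposition 1.** *For every admissible $\beta$, the simulator $\theta=w$ has $A_\theta=A^\star$ in the real world $P^w$. Yet any learner that finds a $\frac12$-optimal policy with probability at least $\frac12$ in every $P^w$ needs at least $2^{d-1}-4$ episodes.*

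The proof is in Appendix D. It shows that the null set in Theorem 2(a) cannot be removed.

Nor can affine families be replaced by polynomial ones. The multilinear interpolation of the kernels $P^w$ is a $d$-parameter family containing every $P^w$, so it attains every task. The lower bound persists, with accuracy $\frac14$, for all tasks within $1/(8H)$ of this one, because their returns differ by at most $\frac18$.

## 7 Discussions

Theorem 2 supports the view that a few simulator parameters can be tuned from few real episodes even under objective mismatch. The real world is learned only as far as needed to reject simulators. Algorithm 1 never fits a transition, and every policy it deploys is optimal for some member of the family.

Theorem 1 is also a restriction on this view. For a generic task, $d$ parameters can compensate for at most $d$ directions of decision-relevant error. Exact attainability is therefore a strong property. The content of Theorem 2 is that no further property is needed.

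### Limitations

Algorithm 1 is efficient in real data, but we do not claim that its search can be done in polynomial time. We do not claim that the exponent of $d$ is optimal. Theorem 3 uses exact gradients, covers only reward parameters, and gives no rate.

The single-task statement requires $\beta>0$. Its bound does not depend on $\beta$, so $\beta$ may be very small. For $\beta=0$, condition (b) includes tasks with tied actions. We do not know whether attainability of the tasks with a unique optimal policy would suffice.

## 8 Conclusions

For almost every entropy-regularized task, an affine simulator family that can be sim-to-real optimal can also be tuned to near-optimality with polynomially many real episodes. The reason is that generic attainability bounds the rank of the decision-relevant error, and this rank can be tested during exploration. For linear reward parameters, the same structure makes bi-level gradient ascent globally convergent.

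## A Proof of Theorem 1

**Null sets of values give null sets of tasks.** Let $Z\subset\mathbb R^{\mathcal S}$ be null. The map $(V,\pi)\mapsto DV+\beta\log\pi$, with $\pi$ ranging over positive policies, is smooth between manifolds of the same dimension $|\mathcal S||\mathcal A|$. It therefore sends the null set $\{(V,\pi):V\in Z\}$ to a null set. This image contains every $r$ with $V^\star(r)\in Z$.

**The exceptional values are null.** Fix an action $a_0$. The matrix $D^0_\theta=I-\gamma P_\theta(\cdot|\cdot,a_0)$ is invertible. Define

$$N_\theta f=f-D_\theta(D^0_\theta)^{-1}f(\cdot,a_0).$$

This linear map is locally Lipschitz in $\theta$ and has kernel $\operatorname{ran}D_\theta$. Hence $\operatorname{rank}(N_\theta D)=k(\theta)$. By (3), an optimal $\theta$ satisfies

$$N_\theta DV^\star=-N_\theta b_\theta.$$

Suppose $k(\theta)\ge d+1$, so that some minor of $N_\theta D$ of order $d+1$ is nonzero. Fix the position of this minor. Wherever it is nonzero, Cramer's rule expresses $d+1$ coordinates of $V^\star$ as a locally Lipschitz function of $\theta$ and the remaining $|\mathcal S|-d-1$ coordinates.

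So $V^\star$ lies in the image of a subset of $\mathbb R^{|\mathcal S|-1}$ under a locally Lipschitz map, and this image is null in $\mathbb R^{\mathcal S}$. Take $Z$ to be the union of these images over the finitely many positions. ∎

## B Proofs of Lemma 1, Lemma 2 and Theorem 2

### B.1 Coordinates and bounds

Choose a simplex of maximal volume with vertices in the compact set $\{(P_\theta,b_\theta)\}$, measuring volume in the affine hull of that set. By Cramer's rule, each simulator has barycentric coordinates $z(\theta)\in[-1,1]^m$. If there are fewer than $m$ vertices, repeat one and give the copies coordinate zero.

Let $D^{(l)},b^{(l)}$ belong to the vertices. Put $D(z)=\sum_lz_lD^{(l)}$ and $b(z)=\sum_lz_lb^{(l)}$. Then $D_\theta=D(z(\theta))$ and $b_\theta=b(z(\theta))$.

For tasks of norm at most $2$ we have $\|V_\theta\|\le H(3+B)\le4BH$. Therefore

$$\|D_\theta V_{\theta'}\|\le\Gamma,\qquad\|x_\theta\|\le\Gamma.$$

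Let $\Delta=z(\theta')-z(\theta)$ and $e=b(\Delta)-D(\Delta)V_{\theta'}(r')$, where $\|r'\|\le2$. Then $\|e\|\le m\Gamma\|\Delta\|$. The Bellman equation gives $V_{\theta'}(r')=V_\theta(r'+e)$ and $A_{\theta'}(r')=A_\theta(r'+e)$. By (2),

$$\|V_{\theta'}-V_\theta\|\le m\Gamma H\|\Delta\|,\qquad\|A_{\theta'}-A_\theta\|\le2m\Gamma H\|\Delta\|. \tag{7}$$

In particular each $\Theta_t$ is compact, and the maximum in Algorithm 1 is attained. For $u\le1$, the set $\Theta$ contains a $u$-net in the coordinates $z$ with at most $(3/u)^m$ points.

### B.2 Proof of Lemma 1

Suppose that all $K$ rounds are completed without returning. Write $z_j=z(\theta_j)$, $V_j=V_{\theta_j}$, $\kappa=\varepsilon/(2H)$ and $G_{ij}=\langle c_i,x_{\theta_j}\rangle$. Then

$$|G_{ij}|\le\eta\ \ (i<j),\qquad G_{jj}<-\kappa,\qquad|G_{ij}|\le2\Gamma\ \ (\text{all }i,j).$$

We find a diagonal block of $G$ that is nearly of low rank, and show that this contradicts the triangular pattern.

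**Step 1: a block spanned by later simulators.** Let $\lambda=\eta/(2\Gamma)$ and

$$Z_t=\{z_u:t\le u\le K\}\cup\{\lambda e_1,\dots,\lambda e_m\}.$$

Let $v_t$ be the largest absolute determinant of $m$ vectors from $Z_t$. The sequence $v_t$ is nonincreasing, with $v_1\le m^m$ and $v_{K+1}=\lambda^m$.

The rounds split into $\lceil m\log_2(m/\lambda)\rceil$ blocks of length $L$. So some block $I=\{t,\dots,t+L-1\}$ has $v_t\le2v_{t+L}$. Let $y_1,\dots,y_m\in Z_{t+L}$ attain $v_{t+L}$. By Cramer's rule,

$$z_j=\sum_{l=1}^ma_{lj}y_l,\qquad|a_{lj}|\le2,\qquad j\in I.$$

**Step 2: the block has low rank.** For $i,j\in I$,

$$G_{ij}=\sum_{l=1}^ma_{lj}\langle c_i,D(y_l)V_j\rangle-\langle c_i,b(z_j)\rangle.$$

The last term is a matrix of rank at most $m$. Each matrix $[\langle c_i,D(y_l)V_j\rangle]_{i,j\in I}$ is $\eta$-close to rank $k$, for one of two reasons:

- If $y_l=z_u$ with $u\ge t+L$, it is a submatrix of the matrix on which $\theta_u$ passed the rank test.
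- If $y_l=\lambda e_{l'}$, its entries are at most $2\lambda\Gamma=\eta$ in absolute value.

Scaling columns does not increase rank. So on $I\times I$, the matrix $G$ is within $2m\eta$ entrywise of a matrix $G'$ of rank at most $mk+m=p$. With $\eta'=3m\eta$,

$$|G'_{ij}|\le\eta'\ \ (i<j),\qquad|G'_{jj}|>\kappa-\eta',\qquad|G'_{ij}|\le3\Gamma\ \ (\text{all }i,j).$$

**Step 3: the elliptical potential argument.** Expand the rows of $G'$ in a basis of rows of maximal volume. This gives $G'_{ij}=\langle u_i,w_j\rangle$ with $u_i,w_j\in\mathbb R^p$, $\|u_i\|\le1$ and $\|w_j\|\le3\Gamma$. Put

$$\sigma=\frac{L\eta'^2}{9p\Gamma^2},\qquad\Lambda_j=\sigma\,\mathrm{Id}+\sum_{i\in I,\ i<j}u_iu_i^\top.$$

Then $w_j^\top\Lambda_jw_j\le2L\eta'^2$.

If $u_j^\top\Lambda_j^{-1}u_j>1$ for all $j\in I$, the determinant more than doubles at each of the $L$ steps. Bounding the final determinant through its trace gives

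$$2^L<(1+L/\sigma)^p\le(1+p\Gamma^2/\eta^2)^p,$$

contrary to the definition of $L$. So some $j\in I$ has $u_j^\top\Lambda_j^{-1}u_j\le1$.

For this $j$, Cauchy–Schwarz gives $\kappa-\eta'<|G'_{jj}|\le\sqrt{2L}\,\eta'$. Hence $\kappa<9m\sqrt L\,\eta$, which contradicts (5). ∎

### B.3 Proof of Lemma 2

**Case 1.** Take $\theta^\circ=\theta^\star$. By (1), each $\mu^{\pi_i}-\mu^{\pi_0}$ vanishes on $\operatorname{ran}D$. The matrix in (6) therefore factors through $(\operatorname{ran}D+\operatorname{ran}D_{\theta^\star})/\operatorname{ran}D$, whose dimension is $k(\theta^\star)\le k$.

**Case 2.** Write $V_j=V_{\theta_j}(r)$. Let $a=\eta/(64HmK\Gamma)$ and $\mathcal C=[-a,a]^{m\times K}$. For $g\in\mathcal C$ define the task

$$r_g=r+\sum_{l,j}g_{lj}D^{(l)}V_j,\qquad\text{so that}\quad\|r_g-r\|\le\eta/(64H).$$

*One simulator serves many tasks.* Take a net of $\Theta$ with resolution $\zeta/(2m\Gamma H)$ and size $N\le(6m\Gamma H/\zeta)^m$. By the hypothesis and (7), the closed sets

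$$\mathcal C_\theta=\{g\in\mathcal C:\|A_\theta(r_g)-A^\star(r_g)\|\le2\zeta\}$$

cover $\mathcal C$ as $\theta$ ranges over the net. Choose $\theta^\circ$ with $\operatorname{vol}\mathcal C_{\theta^\circ}\ge\operatorname{vol}\mathcal C/N$. Since $\mathcal C_{\theta^\circ}$ is nonempty, (2) gives

$$\|A_{\theta^\circ}(r)-A^\star(r)\|\le2\zeta+\eta/16\le\eta/8.$$

*Directions that this simulator cannot see.* Let $M$ be the matrix in (6) and $z^\circ=z(\theta^\circ)$. Suppose that $g$ and $g'=g+z^\circ h^\top$ both lie in $\mathcal C_{\theta^\circ}$, where $h\in\mathbb R^K$. The difference

$$f=r_{g'}-r_g=D_{\theta^\circ}\sum_jh_jV_j$$

is a shaping reward of $\theta^\circ$. Hence $A_{\theta^\circ}(r_{g'})=A_{\theta^\circ}(r_g)$, and so $\|A^\star(r_{g'})-A^\star(r_g)\|\le4\zeta$. The vector $A^\star(r_{g'})-A^\star(r_g)$ differs from $f$ by an element of $\operatorname{ran}D$. Pairing it with $\mu^{\pi_i}-\mu^{\pi_0}$ yields

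$$\|Mh\|\le8\zeta. \tag{8}$$

*A packing argument.* Suppose that $M$ has $k$ singular values above $\eta/2$, with orthonormal right singular vectors $q_1,\dots,q_k$. Then $k\le K$. For $T\subset\{1,\dots,k\}$ put

$$h_T=\frac{a}{mK^2}\sum_{i\in T}q_i,\qquad\text{so that}\quad\|h_T\|\le\frac a{mK}.$$

The $2^k$ translates $\mathcal C_{\theta^\circ}+z^\circ h_T^\top$ lie in $(1+\frac1{mK})\mathcal C$, whose volume is less than $3\operatorname{vol}\mathcal C$. Since $2^k\ge4N$, two of them intersect. So (8) holds for some $h=h_T-h_{T'}$ with $T\ne T'$. However,

$$\|Mh\|\ge\frac{\|Mh\|_2}{K}>\frac{\eta a}{2mK^3}=8\zeta,$$

a contradiction.

Truncating the singular value decomposition now gives a matrix of rank below $k$ that is within $\eta/2$ of $M$ in operator norm, and hence entrywise. ∎

### B.4 Proof of Theorem 2

**Witnesses exist.** In case (a), apply Theorem 1 and case 1 of Lemma 2.

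For (b) and (c), fix $r'$ with $\|r'\|\le2$ and let $V=V^\star(r')$, so that $\|V\|\le3H$. Consider the task

$$\bar r=DV-\beta\log|\mathcal A|.$$

It has norm at most $7H$ and the constant advantage $A^\star(\bar r)=-\beta\log|\mathcal A|$. Let $\theta$ be the simulator that the hypothesis provides for $\bar r$, and put

$$e=A_\theta(\bar r)-A^\star(\bar r)=DV+b_\theta-D_\theta V_\theta(\bar r).$$

The vector $(r'-e)+b_\theta-D_\theta V_\theta(\bar r)$ equals $A^\star(r')$, which is normalized. Hence $A_\theta(r'-e)=A^\star(r')$, and

$$\|A_\theta(r')-A^\star(r')\|\le2H\|e\|.$$

In case (b), all actions are optimal for $\bar r$ in the real world, and thus in the simulator. So $e=0$.

In case (c), let $\pi$ be the in-sim policy for $\bar r$. The real optimal policy is uniform, so the value lost by $\pi$ at a state $s$ is at least $\beta\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\mathrm{unif})$. The inequality $\mathrm{KL}(\nu\|\nu')\ge\sum(\sqrt\nu-\sqrt{\nu'})^2$ gives

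$$\Big|\sqrt{|\mathcal A|\pi(a|s)}-1\Big|\le\sqrt{|\mathcal A|\xi/\beta}\le\tfrac12.$$

Since $e=\beta\log(|\mathcal A|\pi)$, it follows that $\|e\|\le4\sqrt{\beta|\mathcal A|\xi}\le\zeta/(2H)$.

In both cases, case 2 of Lemma 2 applies.

**Concentration.** Consider the functions $x_\theta$ and $D_\theta V_{\theta'}$ for $\theta,\theta'\in\Theta$. They are bounded by $\Gamma$. By (7), they have an $\eta/32$-net whose size has logarithm $O(m\log(m\Gamma H/\eta))$. Given the past, each deployment supplies $n$ independent samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$|\langle\hat\mu_t-\mu^{\pi_{\theta_t}},f\rangle|\le\eta/8$$

for all these functions $f$ and all deployments $t$. We work on this event.

**Correctness.** At round $t$, take a witness $\theta^\circ$ for the earlier policies and parameters, padding the lists arbitrarily. By (4),

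$$|\langle\hat\mu_i,x_{\theta^\circ}\rangle-J^\star/H|\le\eta/4\qquad(0\le i<t).$$

So $\theta^\circ$ passes the consistency test. Its empirical matrix is within $\eta/4$ of a submatrix of the one in (6), so it also passes the rank test. The algorithm therefore never aborts, and $\langle\hat\mu_0,x_{\theta_t}\rangle\ge J^\star/H-\eta/4$.

By Lemma 1, the algorithm returns at some round $t$. By (4), the stopping rule and (5),

$$\frac{J(\pi_{\theta_t})}H\ge\langle\hat\mu_t,x_{\theta_t}\rangle-\frac\eta8\ge\frac{J^\star}H-\frac\varepsilon{2H}-\frac{3\eta}8\ge\frac{J^\star-\varepsilon}H.$$

**Cost.** The definitions give $L=\tilde O(p)$, $1/\eta=\tilde O(mH\sqrt p/\varepsilon)$ and $K=\tilde O(mp)$. The number of episodes is at most

$$(K+1)n=\tilde O\big(d^6(k+1)^2B^2H^4/\varepsilon^2\big).$$

In case (a), $k=d$. In the other cases, $1/\zeta$ is bounded by a polynomial in $k,m,\Gamma$ and $1/\varepsilon$. So the least admissible $k$ exists and is $O(m\log(m\Gamma/\varepsilon))$. ∎

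## C Proof of Theorem 3

Let $\mathcal N=\operatorname{ran}\hat D+\operatorname{ran}\Phi$. By (3), a task is attainable exactly when $DV^\star+b_0\in\mathcal N$. If the solutions of this affine condition do not fill $\mathbb R^{\mathcal S}$, the attainable tasks form a null set by Appendix A. We may therefore assume that $b_0\in\mathcal N$ and $\operatorname{ran}D\subset\mathcal N$.

**Stationary points.** We show that the real advantage is exactly a compatible function in the sense of Sutton et al. (1999). For $\pi=\pi_\theta$, let $V^\pi$ be its real regularized value and let $A^\pi=r-\beta\log\pi-DV^\pi$. This function has zero $\pi$-mean at every state. By (1),

$$J(\pi')-J(\pi)=H\big\langle\mu^{\pi'},\,A^\pi-\beta\log(\pi'/\pi)\big\rangle. \tag{9}$$

Differentiating in a direction $v$ gives $\partial_vF=H\langle\mu^\pi,A^\pi\,\partial_v\log\pi_\theta\rangle$.

Fix a linear map $T:\mathcal N\to\mathbb R^d$ with $f+\Phi Tf\in\operatorname{ran}\hat D$ for all $f\in\mathcal N$. Put $w(\theta)=T(b_0+DV^{\pi_\theta})$. Real values are bounded, so $\|w(\theta)\|_2\le W$ for a constant $W$.

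Take $v=w(\theta)-\theta$. Since $\beta\log\pi_\theta=r+b_0+\Phi\theta-\hat DV_\theta$, both $A^\pi$ and $\beta\,\partial_v\log\pi_\theta$ lie in $\Phi v+\operatorname{ran}\hat D$. Both have zero $\pi$-mean at every state. Their difference $\hat DU$ thus satisfies $(I-\gamma\hat P^\pi)U=0$, so the two functions are equal. Consequently,

$$\langle\nabla F(\theta),\,w(\theta)-\theta\rangle=\frac H\beta\big\langle\mu^\pi,(A^\pi)^2\big\rangle\ge0. \tag{10}$$

At a stationary point, $A^\pi$ vanishes on the support of $\mu^\pi$. This support contains that of $\mu^{\pi^\star}$, because $\pi$ is positive. Then (9) with $\pi'=\pi^\star$ gives $J^\star\le J(\pi)$, which proves part 1.

**Smoothness.** For any $v$, the zero-mean property gives

$$\beta\,\partial_v\log\pi_\theta=\Phi v-\hat D(I-\gamma\hat P^\pi)^{-1}(\Phi v)^\pi,$$

where $(\Phi v)^\pi$ is the statewise $\pi$-mean. The right side is smooth in $\pi$ on the compact set of all policies. So $\log\pi_\theta$ and $\pi_\theta$ have bounded first and second derivatives.

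The state occupancy is also smooth in $\pi$, and $\pi\log\pi$ is bounded. Hence $F$ has bounded first and second derivatives.

**Length of a trajectory in a ball.** We adapt the argument of D'Acunto and Kurdyka (2021); see Josz (2023) for related discrete bounds. The Bellman equation shows that $F$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use two facts about such structures (van den Dries, 1998):

- A definable family of nonempty sets has a definable selection.
- For a definable family of functions of one variable, there is an $N_0$ such that each member's domain splits into at most $N_0$ points and open intervals, and the member is $C^1$ and monotone on each interval.

Let $\mathcal B_R$ be the closed Euclidean ball of radius $R\ge1$ about the origin. For $c\in F(\mathcal B_R)\setminus\{J^\star\}$, put

$$\psi_R(c)=\min\{\|\nabla F(\theta)\|_2:\theta\in\mathcal B_R,\ F(\theta)=c\}.$$

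This is positive by part 1. Select a minimizer $\chi_R(c)$, definably in $(R,c)$. Split the domain into at most $N_0$ pieces, with $N_0$ independent of $R$, so that $\psi_R$ and all coordinates of $\chi_R$ are $C^1$ and monotone on each interval.

Differentiating $F(\chi_R(c))=c$ gives $1\le\psi_R\|\chi_R'\|_2$. Therefore

$$\int\frac{dc}{\psi_R(c)}\le2dN_0R.$$

Write $g_t=\nabla F(\theta_t)$ and $F_t=F(\theta_t)$. We may assume that no $g_t$ is zero. Smoothness gives $F_{t+1}-F_t\ge\alpha\|g_t\|_2^2/2$ and $\|g_{t+1}\|_2\le2\|g_t\|_2$.

Suppose that $\theta_t,\theta_{t+1}\in\mathcal B_R$ and that $F_t,F_{t+1}$ lie in the same interval. By monotonicity, $\psi_R\le2\|g_t\|_2$ between these two values. Hence

$$\alpha\|g_t\|_2\le4\int_{F_t}^{F_{t+1}}\frac{dc}{\psi_R(c)}.$$

Since $F_t$ increases strictly, there are at most $N_0+1$ other steps up to and including the first exit from $\mathcal B_R$. Each has bounded length. So the length of the trajectory up to that exit is at most $C_1R$, with $C_1$ independent of $R$.

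**Convergence.** By (10), $\langle\theta_t,g_t\rangle\le W\|g_t\|_2$. Since gradients are bounded,

$$\|\theta_{t+1}\|_2^2-\|\theta_t\|_2^2\le C_2\,\alpha\|g_t\|_2.$$

An exit from $\mathcal B_R$ would therefore imply $R^2\le\|\theta_0\|_2^2+C_1C_2R$, which fails for large $R$. So the trajectory stays in one ball and has finite length. It converges, its limit is stationary, and part 1 applies. ∎

## D Proof of Proposition 1

In both the real world $P^w$ and the simulator $\theta=w$, the value of $(u,1)$ is

$$\gamma^dH\,\mathbf 1\{u=w\}+\beta H\log2.$$

The advantages at the first $d$ steps therefore agree. At all later states the two actions are identical, so the advantages agree there as well.

We have $\gamma^{2d}H\ge2d$. Spelling $w$ deterministically forgoes at most $d$ in entropy reward. So a policy that spells $w$ with probability $q$ is suboptimal by at least $2d(1-q)-d$. A $\frac12$-optimal policy must therefore have $q\ge\frac14$.

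Run the learner for $N$ episodes in the world where every string leads to *bad*. It tries at most $N$ strings, and its output gives probability at least $\frac14$ to at most four strings. If $w$ is none of these strings, the coupled run in $P^w$ is identical and fails. The success probability averaged over $w$ is thus at most $(N+4)/2^d$. ∎
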